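\documentclass[conference,10pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newcommand{\rel}{\sqsubseteq}
\newcommand{\ler}{\sqsupseteq}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\nec}{\Box}
\newcommand{\ps}{\Diamond}
\newcommand{\CS}{\mathsf{CS4}}
\newcommand{\GS}{\mathsf{GS4}}
\newcommand{\SI}{\mathsf{S4I}}
\newcommand{\IS}{\mathsf{IS4}}
\newcommand{\ax}[1]{\mathbf{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{A short proof of the finite model property\\ for CS4, GS4 and S4I}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balbiani, Di\'eguez and Fern\'andez-Duque showed that three intuitionistic versions of $\sf S4$, namely $\CS$, $\GS$ and $\SI$, are complete for their finite birelational frames. We give a short, self-contained proof that starts from the axioms and uses a single truth lemma. The main simplification concerns $\SI$: earlier proofs build a shallow model and then take its quotient by a strong bisimulation, whereas we define the finite countermodel directly. For $\CS$ and $\GS$ we use pared-down versions of known constructions.
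\end{abstract}

\section{Introduction}

Over an intuitionistic base, $\nec$ and $\ps$ are no longer dual, and $\sf S4$ splits into several logics according to how the two are linked. The \emph{constructive} logic $\CS$ of Alechina et al.~\cite{AMPR} links them only loosely. The \emph{intuitionistic} logic $\IS$ of Fischer Servi~\cite{FS} and Simpson~\cite{Simpson} makes them behave like quantifiers. Both are interpreted on sets with an intuitionistic preorder $\peq$ and a modal preorder $\rel$, tied together by confluence conditions. Finite models are hard to obtain because ordinary filtration need not preserve these conditions.

Balbiani, Di\'eguez and Fern\'andez-Duque~\cite{BDF} proved the \emph{finite model property} for $\CS$ and for two relatives of $\IS$. One is its G\"odel--Dummett extension $\GS$ (see also~\cite{CR}). The other is $\SI$, whose frames are those of $\IS$ with the two preorders exchanged. Their proof passes through three models, each with its own truth lemma: a canonical model, a \emph{shallow} model in which $\peq$ has bounded height, and a bisimulation quotient of the latter. The simplest proofs we know of appear in a later paper with McLean~\cite{BDFM}, which treats $\CS$ by relativizing the canonical model to a finite set of formulas, and $\GS$ by a direct bisimulation quotient. For $\SI$, it retains all three stages, along with a stronger notion of bisimulation that also looks down the order. The logic $\IS$ itself has been treated by proof search~\cite{GKMS} and is not covered here.

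In this paper we reprove the theorem of~\cite{BDF} for all three logics. We do not assume Kripke completeness, and the only result we import is the prime filter theorem for distributive lattices. Formulas are never evaluated in a canonical model, and neither shallow models nor a theory of bisimulation quotients is needed.

The idea for $\SI$ is to make the set of worlds finite \emph{before} defining the modal relation. Given a finite set $\Sigma$ of formulas, the \emph{profile} of a prime theory records its formulas from $\Sigma$ and, recursively, the profiles of those extensions that gain a formula from $\Sigma$. There are finitely many profiles, and our worlds are the increasing sequences of profiles. Every finite chain of theories determines such a sequence. To obtain the modal relation, we compare two chains term by term, requiring that the first chain, but not the second, gain a formula from $\Sigma$ at each step. The two confluence conditions of $\SI$ then follow by extending both chains and by truncating both chains.

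Several ingredients come from earlier work. The lemmas on prime theories are standard~\cite{FS,Simpson,Dunn,BDF}. Chains of theories ordered by extension, the deletion of steps that gain no formula, and the use of transitive closure to obtain $\rel$ all occur in~\cite{BDF}. Profiles are related to Fine's normal forms~\cite{Fine} and to the finite labelled trees used in intuitionistic temporal logic~\cite{BoudouDF,FD}. Our model for $\CS$ is a finite version of that of~\cite{AMPR}, as in~\cite{BDFM}, with each world forbidding at most one formula. Our model for $\GS$ is in substance the quotient of~\cite{BDFM}, described through profiles. What we add is the direct construction for $\SI$ and a common short route from the axioms to the finite models.

\paragraph*{Layout}
Section~\ref{secSyntax} defines the logics and states the theorem, and Section~\ref{secSound} checks soundness. Sections~\ref{secPrime}, \ref{secQuasi} and~\ref{secProfiles} introduce prime theories, quasimodels and profiles. The three finite countermodels are built in Sections~\ref{secCS}, \ref{secGS} and~\ref{secSI}. Section~\ref{secConc} discusses the limits of the method.

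\section{Syntax and Semantics}\label{secSyntax}

The logics and frame classes are those of~\cite{BDF}. The language $\mathcal L$ is generated from countably many variables and $\bot$ by $\wedge$, $\vee$, $\to$, $\ps$ and $\nec$. We abbreviate $\varphi\to\bot$ by $\neg\varphi$ and $\neg\bot$ by $\top$.

\subsection{Deductive Calculi}

\begin{defn}
The rules of $\CS$ are modus ponens and necessitation (from $\varphi$ infer $\nec\varphi$). Its axioms are all instances of intuitionistic tautologies and of the schemes
\begin{gather*}
\ax K_\nec\colon\ \nec(\varphi\to\psi)\to(\nec\varphi\to\nec\psi),\\
\ax K_\ps\colon\ \nec(\varphi\to\psi)\to(\ps\varphi\to\ps\psi),\\
\ax T_\nec\colon\ \nec\varphi\to\varphi,\qquad \ax T_\ps\colon\ \varphi\to\ps\varphi,\\
\ax 4_\nec\colon\ \nec\varphi\to\nec\nec\varphi,\qquad \ax 4_\ps\colon\ \ps\ps\varphi\to\ps\varphi.
\end{gather*}
Using the further schemes
\begin{gather*}
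\ax{DP}\colon\ \ps(\varphi\vee\psi)\to\ps\varphi\vee\ps\psi,\qquad \ax N\colon\ \neg\ps\bot,\\
\ax{FS}\colon\ (\ps\varphi\to\nec\psi)\to\nec(\varphi\to\psi),\\
\ax{GD}\colon\ (\varphi\to\psi)\vee(\psi\to\varphi),\\
\ax{CD}\colon\ \nec(\varphi\vee\psi)\to\nec\varphi\vee\ps\psi,
\end{gather*}
we set
\begin{align*}
\GS&=\CS+\ax{DP}+\ax N+\ax{FS}+\ax{GD},\\
\SI&=\CS+\ax{DP}+\ax N+\ax{CD}.
\end{align*}
\end{defn}

Throughout, $\Lambda$ is one of these three logics.

\subsection{Semantics}

\begin{defn}
A \emph{frame} is a tuple $(W,W^\bot,\peq,\rel)$, where $\peq$ and $\rel$ are preorders on $W$ and the set $W^\bot\subseteq W$ of \emph{fallible} worlds is upward closed under both. It is \emph{infallible} if $W^\bot=\varnothing$. A \emph{model} adds a valuation $V$ sending each variable to a $\peq$-upward closed set that contains $W^\bot$.
\end{defn}

Conjunction and disjunction are evaluated pointwise, and
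\begin{itemize}
\item $w\models p$ iff $w\in V(p)$, and $w\models\bot$ iff $w\in W^\bot$;
\item $w\models\varphi\to\psi$ iff every $v\seq w$ satisfying $\varphi$ satisfies $\psi$;
\item $w\models\nec\varphi$ iff $v\models\varphi$ whenever $w\peq u\rel v$;
\item $w\models\ps\varphi$ iff each $u\seq w$ has some $v\ler u$ with $v\models\varphi$.
\end{itemize}
A formula is \emph{valid} on a frame if it holds at every world under every valuation.

\begin{defn}
Let $\peq$ be a preorder on $W$. It is \emph{locally linear} if any two points with a common lower bound are comparable. A relation $R$ on $W$ is
\begin{enumerate}
\item \emph{forward confluent} if $w\peq w'$ and $w\mathrel Rv$ imply that $w'\mathrel Rv'$ for some $v'\seq v$;
\item \emph{backward confluent} if $w\mathrel Rv\peq v'$ implies that $w'\mathrel Rv'$ for some $w'\seq w$;
\item \emph{downward confluent} if $w'\peq w\mathrel Rv$ implies that $w'\mathrel Rv'$ for some $v'\peq v$.
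\end{enumerate}
\end{defn}

\begin{defn}
A frame is
\begin{enumerate}
\item a \emph{$\CS$ frame} if $\rel$ is backward confluent;
\item a \emph{$\GS$ frame} if it is infallible, $\peq$ is locally linear, and $\rel$ is forward and backward confluent;
\item an \emph{$\SI$ frame} if it is infallible and $\rel$ is forward and downward confluent.
\end{enumerate}
\end{defn}

The result to be proved is the following.

\begin{thm}[\cite{BDF}]\label{thmMain}
Let $\Lambda\in\{\CS,\GS,\SI\}$. A formula is derivable in $\Lambda$ if and only if it is valid on every finite $\Lambda$ frame.
\end{thm}

One direction is Proposition~\ref{propSound}. The other consists of Theorems~\ref{thmCS}, \ref{thmGS} and~\ref{thmSI}.

\section{Soundness}\label{secSound}

\begin{prop}\label{propSound}
Every theorem of $\Lambda$ is valid on every $\Lambda$ frame.
\end{prop}

\begin{proof}
By induction on formulas, truth persists along $\peq$ and fallible worlds satisfy everything. Hence intuitionistic tautologies are valid. Both rules preserve validity, and $\ax K_\nec$, $\ax K_\ps$ follow by unfolding the clauses. The $\ax T$ axioms follow from reflexivity and persistence, and $\ax 4_\ps$ from transitivity of $\rel$.

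For $\ax 4_\nec$, let $w\models\nec\varphi$ and $w\peq u\rel v\peq v'\rel z$. Backward confluence gives $u'$ with $u\peq u'\rel v'\rel z$, while downward confluence gives $z'$ with $u\rel v\rel z'\peq z$. Either way, $z\models\varphi$.

Axiom $\ax N$ holds on infallible frames. Axiom $\ax{GD}$ holds on locally linear ones, since counterexamples to its two disjuncts would be incomparable. Under forward confluence, persistence shows that $w\models\ps\varphi$ iff some $v\ler w$ satisfies $\varphi$, and $\ax{DP}$ follows. Under downward confluence, likewise, $w\models\nec\varphi$ iff every $v\ler w$ satisfies $\varphi$. Together these two equivalences give $\ax{CD}$.

For $\ax{FS}$ on a $\GS$ frame, let $w\models\ps\varphi\to\nec\psi$ and $w\peq u\rel v\peq v'$ with $v'\models\varphi$. Take $u'$ with $u\peq u'\rel v'$. Then $u'\models\ps\varphi$, so $u'\models\nec\psi$ and $v'\models\psi$.
\end{proof}

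\section{Prime Theories}\label{secPrime}

Write $\varphi\le\psi$ if $\Lambda\vdash\varphi\to\psi$. Up to equivalence, this makes $\mathcal L$ a bounded distributive lattice. By necessitation and the $\ax K$ axioms, both modalities are monotone and $\nec$ preserves $\top$ and $\wedge$. Applying $\nec$ and then $\ax K_\ps$ to $\chi\le\varphi\to(\chi\wedge\varphi)$ gives
\begin{equation}\label{eqK}
\nec\chi\wedge\ps\varphi\le\ps(\chi\wedge\varphi).
\end{equation}

A \emph{filter} is a nonempty set of formulas that is upward closed and closed under $\wedge$. An \emph{ideal} is nonempty, downward closed and closed under $\vee$. We write $\up\varphi$ and $\dn\varphi$ for the filter and the ideal generated by $\varphi$. A \emph{prime theory} is a filter whose complement is an ideal. The letters $\Gamma,\Delta,\Theta$ always denote prime theories. We use the prime filter theorem~\cite[Ch.~10]{DP} in the following form:
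\begin{quote}
If a filter $F$ and an ideal $I$ are disjoint, then some prime theory contains $F$ and is disjoint from $I$.
\end{quote}

Put $\Gamma^\nec=\{\varphi:\nec\varphi\in\Gamma\}$, which is a filter, and $\Gamma^\ps=\{\varphi:\ps\varphi\notin\Gamma\}$. Define
\[\Gamma\rel_c\Delta\iff\Gamma^\nec\subseteq\Delta\ \text{ and }\ \Gamma^\ps\cap\Delta=\varnothing.\]
Confluence of $\rel_c$ is understood with respect to $\subseteq$.

\begin{lem}\label{lemBasic}
The following hold for all three logics.
\begin{enumerate}[label=(\arabic*)]
\item If $\varphi\to\psi\notin\Gamma$, then some $\Delta\supseteq\Gamma$ contains $\varphi$ and omits $\psi$.
\item If $\nec\varphi\notin\Gamma$, then some $\Delta\supseteq\Gamma^\nec$ omits $\varphi$.
\item If $F$ is a filter disjoint from $\Gamma^\ps$ and $I\subseteq\Gamma^\ps$ is an ideal, then some $\Delta\supseteq\Gamma^\nec\cup F$ is disjoint from $I$.
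\end{enumerate}
\end{lem}

\begin{proof}
For (1), apply the prime filter theorem to $\{\chi:\varphi\to\chi\in\Gamma\}$ and $\dn\psi$. For (2), apply it to $\Gamma^\nec$ and $\dn\varphi$. If (3) fails, the filter generated by $\Gamma^\nec\cup F$ meets $I$, so $\chi\wedge\varphi\le\psi$ for some $\chi\in\Gamma^\nec$, $\varphi\in F$ and $\psi\in I$. Then $\nec\chi\wedge\ps\varphi\in\Gamma$, and \eqref{eqK} yields $\ps\psi\in\Gamma$, contradicting $I\subseteq\Gamma^\ps$.
\end{proof}

\begin{lem}\label{lemForward}
Let $\Lambda\in\{\GS,\SI\}$. Then $\rel_c$ is forward confluent, and if $\ps\varphi\in\Gamma$, some $\Delta\ler_c\Gamma$ contains $\varphi$.
\end{lem}

\begin{proof}
By $\ax{DP}$ and $\ax N$, the set $\Gamma^\ps$ is an ideal. So by Lemma~\ref{lemBasic}(3), every filter $F$ disjoint from $\Gamma^\ps$ is contained in some $\Delta\ler_c\Gamma$. If $\ps\varphi\in\Gamma$, take $F=\up\varphi$. If $\Gamma'\subseteq\Gamma$ and $\Gamma'\rel_c\Theta$, take $F=\Theta$, noting that $\Gamma^\ps\subseteq(\Gamma')^\ps$.
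\end{proof}

\begin{lem}\label{lemBackward}
Let $\Lambda=\GS$. Then $\subseteq$ is locally linear on prime theories and $\rel_c$ is backward confluent. If $\nec\varphi\notin\Gamma$, there are $\Gamma\subseteq\Gamma'\rel_c\Delta$ with $\varphi\notin\Delta$.
\end{lem}

\begin{proof}
If $\Delta,\Theta\supseteq\Gamma$, $\varphi\in\Delta\setminus\Theta$ and $\psi\in\Theta\setminus\Delta$, then $\Gamma$ contains neither $\varphi\to\psi$ nor $\psi\to\varphi$, contrary to $\ax{GD}$.

In view of Lemma~\ref{lemBasic}(2), both remaining claims follow once we show that $\Gamma^\nec\subseteq\Delta$ implies $\Gamma\subseteq\Gamma'\rel_c\Delta$ for some $\Gamma'$. Let $F$ consist of the formulas above some $\chi\wedge\ps\varphi$ with $\chi\in\Gamma$ and $\varphi\in\Delta$. Let $I$ consist of those below some $\nec\psi$ with $\psi\notin\Delta$. By monotonicity, $F$ is a filter and $I$ is an ideal. If they meet, then $\chi\wedge\ps\varphi\le\nec\psi$ for some such $\chi,\varphi,\psi$, and $\ax{FS}$ gives $\chi\le\nec(\varphi\to\psi)$. Thus $\varphi\to\psi\in\Gamma^\nec\subseteq\Delta$ and $\psi\in\Delta$, a contradiction. So some prime theory $\Gamma'\supseteq F$ is disjoint from $I$, and it satisfies $\Gamma\subseteq\Gamma'\rel_c\Delta$.
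\end{proof}

\begin{lem}\label{lemDownward}
Let $\Lambda=\SI$. Then $\rel_c$ is downward confluent, and if $\nec\varphi\notin\Gamma$, some $\Delta\ler_c\Gamma$ omits $\varphi$.
\end{lem}

\begin{proof}
We claim that every ideal $I$ disjoint from $\Gamma^\nec$ is disjoint from some $\Delta\ler_c\Gamma$. Otherwise $\Gamma^\nec$ meets the ideal generated by the ideals $I$ and $\Gamma^\ps$, so $\chi\le\varphi\vee\psi$ for some $\chi\in\Gamma^\nec$, $\varphi\in I$ and $\psi\in\Gamma^\ps$. By $\ax{CD}$, $\nec\chi\le\nec\varphi\vee\ps\psi$. But $\Gamma$ contains $\nec\chi$ and neither disjunct, a contradiction.

If $\nec\varphi\notin\Gamma$, take $I=\dn\varphi$. If $\Gamma\subseteq\Gamma'\rel_c\Theta$, take $I=\mathcal L\setminus\Theta$.
\end{proof}

\section{Quasimodels}\label{secQuasi}

From now on, fix a formula $\alpha$ with $\Lambda\nvdash\alpha$. Since $\up\top$ and $\dn\alpha$ are disjoint, some prime theory $\Gamma_\alpha$ omits $\alpha$. Let $\Sigma$ consist of the subformulas of $\alpha$ and of $\nec\bot$, and let $s=|\Sigma|$.

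Put $\ell(\Gamma)=\Gamma\cap\Sigma$. A \emph{label} is either a set $\ell(\Gamma)$ or $\Sigma$ itself. The latter is the only label containing $\bot$, and will be used only for $\CS$. Below, $S^*$ is the reflexive transitive closure of $S$.

\begin{defn}
A \emph{quasimodel} $(X,\peq,S,\ell)$ consists of a preordered set, a binary relation $S$ on it, and a label $\ell(x)$ for each $x\in X$, such that the following hold for all formulas $\varphi\to\psi$, $\nec\varphi$, $\ps\varphi$ that belong to $\Sigma$.
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
\item If $x\peq y$, then $\ell(x)\subseteq\ell(y)$.
\item If $\varphi\to\psi\notin\ell(x)$, there is $y\seq x$ with $\varphi\in\ell(y)$ and $\psi\notin\ell(y)$.
\item If $\nec\varphi\in\ell(x)$ and $x\mathrel Sy$, then $\nec\varphi\in\ell(y)$.
\item If $\nec\varphi\notin\ell(x)$, there are $x\peq y\mathrel Sz$ with $\varphi\notin\ell(z)$.
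\item If $\ps\varphi\in\ell(x)$, there is $y$ with $x\mathrel Sy$ and $\varphi\in\ell(y)$.
\item If $\ps\varphi\notin\ell(x)$, there is $y\seq x$ such that $\ps\varphi\notin\ell(z)$ whenever $y\mathrel{S^*}z$.
\end{enumerate}
\end{defn}

\begin{remark}\label{remAuto}
Suppose that whenever $x\mathrel Sy$, there are $\Gamma\rel_c\Delta$ with $\ell(x)=\ell(\Gamma)$ and $\ell(y)=\ell(\Delta)$. Then (Q3) holds, and so does (Q6) with $y=x$. Indeed, $\nec\varphi\in\Gamma$ implies $\nec\varphi\in\Gamma^\nec$ by $\ax 4_\nec$, and $\ps\varphi\notin\Gamma$ implies $\ps\varphi\in\Gamma^\ps$ by $\ax 4_\ps$.
\end{remark}

\begin{lem}[Truth Lemma]\label{lemTruth}
Given a quasimodel, put $X^\bot=\{x:\ell(x)=\Sigma\}$ and $V(p)=\{x:p\in\ell(x)\}\cup X^\bot$. Then $(X,X^\bot,\peq,S^*,V)$ is a model in which
\[x\models\varphi\iff\varphi\in\ell(x)\qquad(x\in X,\ \varphi\in\Sigma).\]
Moreover, each of the three confluence properties passes from $S$ to $S^*$.
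\end{lem}

\begin{proof}
By $\ax T_\nec$, we have $x\in X^\bot$ iff $\nec\bot\in\ell(x)$. So (Q1) and (Q3) show that we have a model.

We prove the equivalence by induction on $\varphi$. Variables and $\bot$ are immediate, and $\wedge$, $\vee$ follow from primeness. If $\varphi\to\psi\in\ell(x)$, then $x\models\varphi\to\psi$ by (Q1) and modus ponens, and the converse is (Q2).

If $\nec\varphi\in\ell(x)$ and $x\peq y\mathrel{S^*}z$, then $\nec\varphi\in\ell(z)$ by (Q1) and (Q3), so $\varphi\in\ell(z)$ by $\ax T_\nec$. The converse is (Q4).

If $\ps\varphi\in\ell(x)$, then (Q1) and (Q5) provide a witness for every $y\seq x$. If $\ps\varphi\notin\ell(x)$, then by $\ax T_\ps$ the point $y$ given by (Q6) has no $S^*$-successor with $\varphi$ in its label.

Finally, confluence of $S^*$ follows by applying confluence of $S$ to the steps of an $S$-path one at a time.
\end{proof}

Thus it suffices to find a finite quasimodel in which $\peq$ and $S$ satisfy the conditions for $\Lambda$ and some point has label $\ell(\Gamma_\alpha)$. The resulting frame is infallible if the label $\Sigma$ does not occur.

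\section{Profiles}\label{secProfiles}

Write $\Gamma\prec\Delta$ if $\Gamma\subseteq\Delta$ and $\ell(\Gamma)\neq\ell(\Delta)$.

\begin{defn}
The \emph{profile} of $\Gamma$ is defined, by recursion on $|\Sigma\setminus\Gamma|$, as
\[\pi(\Gamma)=\bigl(\ell(\Gamma),\ \{\pi(\Delta):\Gamma\prec\Delta\}\bigr).\]
Let $P$ be the set of profiles of prime theories. For $a,b\in P$, let $\ell(a)$ be the first component of $a$, and write $a\prec b$ if $b$ belongs to the second component of $a$.
\end{defn}

By definition, for \emph{every} prime theory $\Gamma$ we have
\begin{equation}\label{eqLift}
\pi(\Gamma)\prec b\iff b=\pi(\Delta)\text{ for some }\Delta\succ\Gamma.
\end{equation}
In particular, $a\prec b$ implies $\ell(a)\subsetneq\ell(b)$.

\begin{lem}\label{lemFinite}
The set $P$ is finite.
\end{lem}

\begin{proof}
Let $N_k$ count the profiles of theories with $|\Sigma\setminus\Gamma|\le k$. Prime theories omit $\bot$, so $N_0=0$. The definition gives $N_{k+1}\le 2^s\cdot 2^{N_k}$, and $|P|=N_s$.
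\end{proof}

\section{The finite model property for $\CS$}\label{secCS}

Let $\Lambda=\CS$. Here labels suffice, provided that a world may also forbid one formula to all its modal successors.

\begin{defn}
Let $X$ be the set of pairs $(t,D)$, where $t$ is a label and $D$ is either $\varnothing$ or $\{\ps\psi\}$ with $\ps\psi\in\Sigma\setminus t$. Put $\ell(t,D)=t$, and
\begin{itemize}
\item $(t,D)\peq(u,E)$ iff $t\subseteq u$;
\item $(t,D)\mathrel S(u,E)$ iff $D\subseteq E$ and every formula $\nec\varphi\in t$ belongs to $u$.
\end{itemize}
\end{defn}

\begin{lem}\label{lemCS}
This is a quasimodel, and $S$ is backward confluent.
\end{lem}

\begin{proof}
If $(t,D)\mathrel Sy\peq z$, then $(t,D)\peq(t,\varnothing)\mathrel Sz$, which gives backward confluence. Conditions (Q1) and (Q3) hold by definition, and (Q2) follows from Lemma~\ref{lemBasic}(1).

Now let $x=(t,D)$. If $t\neq\Sigma$, write $t=\ell(\Gamma)$, and note that by $\ax 4_\nec$ any $\Delta\supseteq\Gamma^\nec$ contains all formulas $\nec\varphi\in t$. For (Q4), take $\Delta$ from Lemma~\ref{lemBasic}(2); then $x\peq(t,\varnothing)\mathrel S(\ell(\Delta),\varnothing)$. For (Q6), take $y=(t,\{\ps\varphi\})$.

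For (Q5), let $\ps\varphi\in t$. If $D=\varnothing$, then $(\Sigma,\varnothing)$ is a witness. If $D=\{\ps\psi\}$, then $t\ne\Sigma$ and $\ps\psi\notin\Gamma$, so $\dn\ps\psi\subseteq\Gamma^\ps$ by $\ax 4_\ps$. Lemma~\ref{lemBasic}(3), applied to $\up\varphi$ and $\dn\ps\psi$, yields $\Delta\supseteq\Gamma^\nec$ containing $\varphi$ and omitting $\ps\psi$. Then $(\ell(\Delta),D)$ is a witness.
\end{proof}

\begin{thm}\label{thmCS}
If $\CS\nvdash\alpha$, then $\alpha$ fails on a finite $\CS$ frame.
\end{thm}

\begin{proof}
We have $|X|\le(s+1)2^s$. Lemmas~\ref{lemCS} and~\ref{lemTruth} give a model on a $\CS$ frame in which $\alpha$ fails at $(\ell(\Gamma_\alpha),\varnothing)$.
\end{proof}

\section{The finite model property for $\GS$}\label{secGS}

Let $\Lambda=\GS$. The worlds are now the profiles themselves.

\begin{defn}
For $a,b\in P$, put $a\peq b$ iff $a=b$ or $a\prec b$. Let $S=\{(\pi(\Gamma),\pi(\Delta)):\Gamma\rel_c\Delta\}$.
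\end{defn}

\begin{lem}\label{lemGSLift}
We have $\pi(\Gamma)\peq b$ iff $b=\pi(\Delta)$ for some $\Delta\supseteq\Gamma$.
\end{lem}

\begin{proof}
By \eqref{eqLift}, it suffices to show that $\Gamma\subseteq\Delta$ and $\ell(\Gamma)=\ell(\Delta)$ imply $\pi(\Gamma)=\pi(\Delta)$. Clearly $\Delta\prec\Theta$ implies $\Gamma\prec\Theta$. Conversely, if $\Gamma\prec\Theta$, then $\Theta$ is comparable with $\Delta$ by Lemma~\ref{lemBackward} and has a strictly larger label, so $\Delta\prec\Theta$.
\end{proof}

\begin{lem}\label{lemGS}
$(P,\peq,S,\ell)$ is a quasimodel, $\peq$ is locally linear, and $S$ is forward and backward confluent.
\end{lem}

\begin{proof}
By Lemma~\ref{lemGSLift}, $\pi$ is monotone, (Q1) holds, and $\peq$ inherits transitivity and local linearity from $\subseteq$. To obtain (Q2), (Q4) and (Q5), apply $\pi$ to the witnesses from Lemmas~\ref{lemBasic}(1), \ref{lemBackward} and~\ref{lemForward}, respectively. Remark~\ref{remAuto} gives (Q3) and (Q6).

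For confluence, let $\Gamma\rel_c\Delta$. Any profile above $\pi(\Gamma)$ is $\pi(\Gamma')$ for some $\Gamma'\supseteq\Gamma$. Lemma~\ref{lemForward} gives $\Delta'\supseteq\Delta$ with $\Gamma'\rel_c\Delta'$, so $\pi(\Gamma')\mathrel S\pi(\Delta')\seq\pi(\Delta)$. Likewise, any profile above $\pi(\Delta)$ is $\pi(\Delta')$ for some $\Delta'\supseteq\Delta$. Lemma~\ref{lemBackward} gives $\Gamma'\supseteq\Gamma$ with $\Gamma'\rel_c\Delta'$, so $\pi(\Gamma)\peq\pi(\Gamma')\mathrel S\pi(\Delta')$.
\end{proof}

\begin{thm}\label{thmGS}
If $\GS\nvdash\alpha$, then $\alpha$ fails on a finite $\GS$ frame.
\end{thm}

\begin{proof}
The set $P$ is finite and no profile has label $\Sigma$. Lemmas~\ref{lemGS} and~\ref{lemTruth} give a model on a $\GS$ frame in which $\alpha$ fails at $\pi(\Gamma_\alpha)$.
\end{proof}

\begin{remark}
As in~\cite{BDFM}, the model has exponential size. The set $C(\Gamma)=\{\ell(\Delta):\Delta\supseteq\Gamma\}$ is linearly ordered, and its proper nonempty final segments are the sets $C(\Delta)$ with $\Gamma\prec\Delta$. By induction, $C(\Gamma)$ determines $\pi(\Gamma)$. In turn, $C(\Gamma)$ has at most $s$ members and is determined by how many of them omit each formula of $\Sigma$. Hence $|P|\le(s+1)^s$.
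\end{remark}

\section{The finite model property for $\SI$}\label{secSI}

Let $\Lambda=\SI$. To secure downward confluence, a world must remember what lies below it, so we use sequences of profiles. All sequences in this section, including prefixes, are finite and nonempty.

\begin{defn}
Let $X$ be the set of sequences $(a_0,\ldots,a_n)$ of profiles with $a_0\prec\cdots\prec a_n$. The label of such a sequence is $\ell(a_n)$. Put $x\peq y$ iff $x$ is a prefix of $y$.
\end{defn}

Labels increase strictly along these sequences, so they have at most $s$ entries. By Lemma~\ref{lemFinite}, $X$ is finite.

A \emph{chain} is a sequence $\gamma=(\Gamma_0,\ldots,\Gamma_n)$ of prime theories with $\Gamma_0\subseteq\cdots\subseteq\Gamma_n$. It is \emph{strict} if $\Gamma_0\prec\cdots\prec\Gamma_n$. Its \emph{trace} $[\gamma]$ is obtained by keeping only the first theory with each label and replacing every theory kept by its profile.

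\begin{lem}\label{lemTrace}
Let $\gamma=(\Gamma_0,\ldots,\Gamma_n)$ be a chain and $x\in X$.
\begin{enumerate}[label=(\arabic*)]
\item The trace $[\gamma]$ belongs to $X$ and has label $\ell(\Gamma_n)$. If $\gamma'$ is a prefix of $\gamma$, then $[\gamma']\peq[\gamma]$.
\item Let $\gamma$ be strict. If $x\peq[\gamma]$, then $x$ is the trace of a prefix of $\gamma$. If $[\gamma]\peq x$, then $x$ is the trace of a strict chain extending $\gamma$.
\item The point $x$ is the trace of some strict chain.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The theories kept form a strict chain whose last label is $\ell(\Gamma_n)$. Whether $\Gamma_i$ is kept depends only on $\Gamma_0,\ldots,\Gamma_i$.

(2) Here $[\gamma]=(\pi(\Gamma_0),\ldots,\pi(\Gamma_n))$, so the first claim is clear. For the second, apply \eqref{eqLift} once for each further entry of $x$, starting from $\Gamma_n$.

(3) Apply (2) to the chain $(\Gamma)$, where $\pi(\Gamma)$ is the first entry of $x$.
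\end{proof}

\begin{defn}
For chains $\gamma=(\Gamma_0,\ldots,\Gamma_n)$ and $\delta=(\Delta_0,\ldots,\Delta_n)$ of equal length, write $\gamma\rel_c\delta$ if $\Gamma_i\rel_c\Delta_i$ for all $i\le n$. Put
\[S=\{([\gamma],[\delta]):\gamma\rel_c\delta\text{ and $\gamma$ is strict}\}.\]
\end{defn}

Strictness of $\gamma$ makes Lemma~\ref{lemTrace}(2) available. We do not require it of $\delta$, because theories with different labels may have $\rel_c$-successors with the same label.

\begin{lem}\label{lemSIConf}
The relation $S$ is forward and downward confluent.
\end{lem}

\begin{proof}
Let $\gamma\rel_c\delta$ with $\gamma$ strict. We use Lemma~\ref{lemTrace} throughout.

If $[\gamma]\peq x$, extend $\gamma$ to a strict chain $\gamma'$ with trace $x$. By forward confluence of $\rel_c$ (Lemma~\ref{lemForward}), we can extend $\delta$, one entry at a time, to a chain $\delta'$ with $\gamma'\rel_c\delta'$. Then $x\mathrel S[\delta']\seq[\delta]$.

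If $x\peq[\gamma]$, let $\gamma'$ be the prefix of $\gamma$ with trace $x$, and let $\delta'$ be the prefix of $\delta$ of the same length. Then $\gamma'$ is strict and $\gamma'\rel_c\delta'$, so $x\mathrel S[\delta']\peq[\delta]$.
\end{proof}

\begin{lem}\label{lemSI}
$(X,\peq,S,\ell)$ is a quasimodel.
\end{lem}

\begin{proof}
Condition (Q1) is clear. Conditions (Q3) and (Q6) follow from Remark~\ref{remAuto}, applied to the last entries of the two chains.

Given $x\in X$, write $x=[\gamma]$ with $\gamma=(\Gamma_0,\ldots,\Gamma_n)$ strict, so that $\ell(x)=\ell(\Gamma_n)$. For (Q2), take $\Delta\supseteq\Gamma_n$ from Lemma~\ref{lemBasic}(1). The trace of $(\Gamma_0,\ldots,\Gamma_n,\Delta)$ lies above $x$ and has label $\ell(\Delta)$.

For (Q4) and (Q5), Lemmas~\ref{lemDownward} and~\ref{lemForward} provide $\Delta_n\ler_c\Gamma_n$ omitting, respectively containing, $\varphi$. By downward confluence of $\rel_c$ (Lemma~\ref{lemDownward}), choose in turn $\Delta_{n-1},\ldots,\Delta_0$ with $\Gamma_i\rel_c\Delta_i\subseteq\Delta_{i+1}$. The trace of $(\Delta_0,\ldots,\Delta_n)$ is an $S$-successor of $x$ with label $\ell(\Delta_n)$.
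\end{proof}

\begin{thm}\label{thmSI}
If $\SI\nvdash\alpha$, then $\alpha$ fails on a finite $\SI$ frame.
\end{thm}

\begin{proof}
The set $X$ is finite and no point has label $\Sigma$. Lemmas~\ref{lemSIConf}, \ref{lemSI} and~\ref{lemTruth} give a model on an $\SI$ frame in which $\alpha$ fails at the one-term sequence $(\pi(\Gamma_\alpha))$.
\end{proof}

This completes the proof of Theorem~\ref{thmMain}.

\section{Concluding remarks}\label{secConc}

Kripke completeness of the three logics is a consequence of the proof. So is their decidability, since all the size bounds are computable. For $\SI$, Lemma~\ref{lemFinite} gives a tower of exponentials whose height is linear in $s$. The bounds in~\cite{BDF,BDFM} are also non-elementary, and we leave open whether an elementary one exists.

The argument does not reach $\IS$, which requires forward and backward confluence without linearity. Both conditions in Lemma~\ref{lemSIConf} move the \emph{source} of a modal step along $\peq$, so only the source chain has to be strict. Backward confluence moves the target, and an extension of $[\delta]$ need not come from an extension of $\delta$ when $\delta$ is not strict. In $\GS$ this difficulty disappears, because an extension that keeps the label also keeps the profile.

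\end{document}
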